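\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\M}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}{\hat p}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title[Tempering Potts on random graphs of unbounded degree]{Tempering the Potts model on random graphs\\ of unbounded degree}
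\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Vertices of large degree make the Glauber dynamics for the ferromagnetic Potts model slow even at high temperature. We ask whether simulated or parallel tempering removes this slowdown. Consider a random graph with prescribed degrees, average branching below $\gamma$ and a bounded degree moment of order larger than two, at a fixed inverse temperature $0<\beta<\beta_u(q,\gamma)$ in the tree uniqueness regime. Let $h$ be, roughly, the largest $k$ for which $k$ edges join vertices of degree at least $k$. When $h$ grows polynomially in $n$, we prove that both tempering chains, with the best choice of temperatures, have mixing time $\exp(\Theta(h))$ with probability arbitrarily close to one. For power-law degrees of exponent $\tau>3$ this is $\exp(\Theta(n^{1/(2\tau-3)}))$.

For the same power-law graphs and temperatures, we show that the Glauber dynamics has mixing time $\exp((\psi+o(1))\Delta)$, where $\Delta$ is the maximum degree and $\psi$ is explicit. This lower bound holds on every graph and at every temperature.
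\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, and fix an integer $q\ge2$. The ferromagnetic Potts model at inverse temperature $\beta\ge 0$ is the distribution
\[
\mu_\beta(\sigma)=Z_\beta^{-1}\exp(\beta\,\M(\sigma)),\qquad \sigma\in[q]^V,
\]
where $\M(\sigma)$ is the number of monochromatic edges. Its Glauber dynamics picks a uniformly random vertex and redraws its color conditionally on the other colors. We write $\tmix$ for the worst-case total-variation mixing time of a chain, at distance $1/4$, and $\trel$ for its inverse spectral gap.

Blanca and Gheissari~\cite{BG23} studied this model on random graphs with unbounded degrees and average branching below $\gamma$, in the tree uniqueness regime
\begin{equation}\label{eq:betau}
\beta<\beta_u(q,\gamma):=\log\Big(1+\inf_{y>1}\frac{(y-1)(y^\gamma+q-1)}{y^\gamma-y}\Big).
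\end{equation}
When enough moments of the degrees are bounded, they proved that the single-edge dynamics for the random-cluster representation mixes in $\Theta(n\log n)$ steps. The Potts Glauber dynamics instead needs $ne^{\Omega(\Delta)}$ steps, because a vertex of large degree is held in place by its neighbors. Random-cluster algorithms thus have an advantage at high temperature.

There is another standard remedy for a slow Glauber dynamics, and it needs no edge representation. A \emph{ladder} is a sequence $0=\beta_0<\beta_1<\dots<\beta_\ell=\beta$. It defines two chains, each of which makes one of two moves with equal probability.
\begin{enumerate}
\item \emph{Simulated tempering}~\cite{MP} has states $(i,\sigma)$. It either makes a Glauber step at $\beta_i$, or proposes $j=i\pm1$ with a uniform sign. If $0\le j\le\ell$, the proposal is accepted with probability $\min\{1,\mu_{\beta_j}(\sigma)/\mu_{\beta_i}(\sigma)\}$. The stationary law is $\mu_{\beta_i}(\sigma)/(\ell+1)$.
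\item \emph{Parallel tempering}~\cite{Geyer} has states $(\sigma^0,\dots,\sigma^\ell)$ and stationary law $\bigotimes_i\mu_{\beta_i}$. It either makes a Glauber step at $\beta_i$ in a uniformly chosen coordinate $i$, or proposes to exchange a uniformly chosen pair of adjacent coordinates. The exchange is accepted by the Metropolis rule.
\end{enumerate}

Does tempering remove the slowdown caused by large degrees? There are two reasons to expect so. The $q$ states in which a vertex gets trapped are related by symmetry, and tempering overcomes the symmetric bottleneck of the mean-field Ising model~\cite{MZ}. Also, the standard examples of slow tempering for ferromagnets come from first-order phase transitions~\cite{BR,EKLV}, whereas here the whole ladder lies in the uniqueness regime.

We show that the answer is no, and we determine how much tempering helps. We first state the result for power-law degrees. Let
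\begin{equation}\label{eq:psi}
\psi(\beta)=\log\frac{e^\beta+q-1}{2e^{\beta/2}+q-2}.
\end{equation}

\begin{theorem}\label{thm:power}
Fix $q\ge2$, $\tau>3$, $\gamma>1$ and $0<\beta<\beta_u(q,\gamma)$. Consider graphical degree sequences with $\Delta=\Theta(n^{1/(\tau-1)})$,
\[
|\{v:d_v\ge k\}|=\Theta(nk^{1-\tau})\ \text{ uniformly in }1\le k\le\Delta,\qquad \limsup_n\frac{\sum_vd_v(d_v-1)}{\sum_vd_v}<\gamma,
\]
and let $G$ be a uniformly random simple graph with these degrees. For every $\eps>0$ there is $C$ such that, for large $n$, the following hold with probability at least $1-\eps$.
\begin{enumerate}[(a)]
\item For every ladder, both tempering chains have $\tmix\ge\exp(n^{1/(2\tau-3)}/C)$.
\item For the evenly spaced ladder with $\ell=\lceil\beta n\rceil$, both have $\tmix\le\exp(Cn^{1/(2\tau-3)})$.
\item The Glauber dynamics has $|\log\tmix-\psi(\beta)\Delta|\le Cn^{1/(2\tau-3)}$.
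\end{enumerate}
\end{theorem}

Tempering therefore lowers the exponent of $n$ in $\log\tmix$ from $1/(\tau-1)$ to $1/(2\tau-3)$, and no further, however small the fixed $\beta>0$ is. On the same graphs, the random-cluster dynamics mixes in $\Theta(n\log n)$ steps when $\tau$ is large enough~\cite{BG23}.

The obstruction comes from edges that join two vertices of large degree. Suppose that $N$ edges have both endpoints of degree at least $k$. The fraction of them that are monochromatic depends on the temperature. The value that is typical at $\beta$ has probability $e^{-\Omega(N)}$ near the bottom of the ladder, and elsewhere on the ladder it takes time $e^{\Omega(k)}$ to change. This gives a bottleneck of size $e^{-\Omega(\min\{N,k\})}$, and for power laws $N$ is of order $nk^{4-2\tau}$. The mechanism is an instance of the lack of \emph{persistence} studied by Woodard, Schmidler and Huber~\cite{WSHb}. Most of our work goes into showing that no worse obstruction exists anywhere in the regime~\eqref{eq:betau}.

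\subsection{Tempering for general degree sequences}
Given a degree sequence $(d_v)$, let $D$ equal $d_v-1$, where $v$ is chosen with probability $d_v/2m$. We use the class of sequences from~\cite{BG23}.

\begin{definition}
A sequence of graphical degree sequences, indexed by $n$, belongs to $\cD_{\gamma,\kappa}$ if $m=\Omega(n)$, $\limsup_n\E D<\gamma$ and $\limsup_n\E D^\kappa<\infty$.
\end{definition}

Write $\vol(S)=\sum_{v\in S}d_v$ and $V_k=\{v:d_v\ge k\}$. About $\vol(V_k)^2/4m$ edges are expected inside $V_k$, which suggests the definitions
\begin{equation}\label{eq:h}
h=\max\{k\in\mathbb N:\ \vol(V_k)^2\ge 2mk\},\qquad \hat h=h\,\frac{\log n}{\log(2h)}.
\end{equation}
If $h\ge n^\delta$ for a fixed $\delta>0$, then $\hat h=\Theta(h)$. If $h$ is bounded, then $\hat h=\Theta(\log n)$.

\begin{theorem}\label{thm:main}
Fix $q\ge2$, $\gamma>1$, $\kappa>1$ and $\beta>0$. Let $G$ be a uniformly random simple graph with degrees in $\cD_{\gamma,\kappa}$. There are constants $c,C>0$ such that both tempering chains satisfy the following.
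\begin{enumerate}[(a)]
\item If $h\to\infty$, then with probability $1-o(1)$ every ladder has $\tmix\ge e^{ch}$.
\item Suppose that $\beta<\beta_u(q,\gamma)$, that $n$ is large and that $L\ge C\hat h$. With probability at least $1-Ch/L$, every ladder whose steps are at most $1/n$ has $\tmix\le\ell^Ce^{CL}$.
\end{enumerate}
\end{theorem}

\begin{example}[Power laws]\label{ex:power}
The sequences of Theorem~\ref{thm:power} belong to $\cD_{\gamma,\kappa}$ for $1<\kappa<\tau-2$. They have $\vol(V_k)=\Theta(nk^{2-\tau})$ for $k\le\Delta$, so $h$ and $\hat h$ are of order $n^{1/(2\tau-3)}$. Parts (a) and (b) of Theorem~\ref{thm:power} follow on taking $L$ to be a large multiple of $h$.
\end{example}

\begin{example}[One planted vertex]\label{ex:planted}
Let all degrees equal a constant $d\ge3$, except for one of order $n^\alpha$ with $0<\alpha<1/2$, and let $\gamma>d-1$. Then $h=d$. For $\beta<\beta_u(q,\gamma)$, tempering with $\lceil\beta n\rceil$ equal steps mixes in polynomial time with probability $1-o(1)$. So tempering does cure a single large degree.
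\end{example}

\subsection{The exact slowdown of the Glauber dynamics}
The same estimates identify the constant in the lower bound $ne^{\Omega(\Delta)}$ of~\cite{BG23}.

\begin{theorem}\label{thm:glauber}
Let $q\ge 2$ and $\beta>0$.
\begin{enumerate}[(a)]
\item On every graph, the Glauber dynamics has $\trel\ge\frac{2n}{q}e^{\psi(\beta)\Delta}$.
\item Under the hypotheses of Theorem~\ref{thm:main}(b), it has $\tmix\le e^{\psi(\beta)\Delta+CL}$ with probability at least $1-Ch/L$.
\end{enumerate}
\end{theorem}

This gives Theorem~\ref{thm:power}(c). More generally, in the setting of (b), $\log\tmix/\Delta\to\psi(\beta)$ in probability whenever $\hat h=o(\Delta)$. In Example~\ref{ex:planted} the mixing time is $e^{\psi(\beta)\Delta}$ up to a polynomial factor.

For $q=2$, Mossel and Sly~\cite{MS} proved rapid mixing throughout uniqueness on bounded-degree graphs and on Erd\H os--R\'enyi graphs. For $q\ge3$, Blanca, Gheissari, Park and Zhang~\cite{BGPZ} recently proved a bound of $n\,\mathrm{polylog}(n)$ on random regular graphs of fixed degree. They also showed that bounded spectral independence can fail in this regime. We know of no earlier upper bound that matches the lower bound of~\cite{BG23} for polynomially large degrees, and of no earlier mixing-time analysis of tempering on these graphs.

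\begin{remark}
The two bounds of Theorem~\ref{thm:main} match only when $h$ is polynomially large. In particular, our upper bounds are not sharp for Erd\H os--R\'enyi degrees. We also do not treat schemes in which different edges are given different temperatures.
\end{remark}

\section{Proof outline}\label{sec:outline}

This section states the three estimates from which the theorems follow.

\medskip\noindent\textbf{Conventions.}
Constants $c,C>0$ may change from line to line. They depend on $q,\beta,\gamma,\kappa$ and on the bounds implicit in $\cD_{\gamma,\kappa}$, but not on $n$, $L$ or the ladder. We take $n$ large and, without loss of generality, $\kappa\le2$. For degrees in $\cD_{\gamma,\kappa}$ we have
\[
m=\Theta(n),\qquad \sum_vd_v^{1+\kappa}=O(n),\qquad 1\le h\le\Delta=o(\sqrt n),\qquad \hat h\ge\max\{h,\log n\}.
\]
In particular, a factor $e^{CL}$ with $L\ge\hat h$ absorbs any fixed power of $n$.

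Random-graph estimates are proved in the configuration model, a uniform pairing of the $2m$ half-edges. Since $\sum_vd_v^2=O(m)$, this multigraph is simple with probability bounded away from zero~\cite{Janson}. Passing to $G$ therefore multiplies failure probabilities by at most a constant.

All three chains are reversible and have spectrum in $[-1/2,1]$. By~\cite[Theorems 12.4 and 12.5]{LP},
\begin{equation}\label{eq:relmix}
(\trel-1)\log2\le\tmix\le C\ell n\,\trel,
\end{equation}
with $\ell=1$ for the Glauber dynamics. So it suffices to estimate $\trel$. The Dirichlet form of the Glauber dynamics at inverse temperature $b$ is $\cE_b(f)=\frac1n\sum_v\mu_b[\Var_vf]$, where $\Var_v$ is the variance given the colors off $v$. We write $\|\cdot\|_b$ for the norm of $L^2(\mu_b)$, and set
\[
p_b=1-e^{-b},\qquad \ps_b=\frac{e^b-1}{e^b+q-1},\qquad a_b=\frac{e^b}{e^b+q-1},\qquad p=p_\beta,\qquad\ps=\ps_\beta .
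\]
Note that $a_b=\ps_b+(1-\ps_b)/q$ and $p_ba_b=\ps_b$.

The Edwards--Sokal measure $\nu_b$ gives weight $(e^b-1)^{|\omega|}$ to each pair $(\sigma,\omega)$ in which $\omega\subseteq E$ is a set of monochromatic edges. These edges are called open, and the components of $(V,\omega)$ are called clusters. We use the following standard facts~\cite{ES,Grimmett}. The law of $\sigma$ is $\mu_b$. Given $\sigma$, the monochromatic edges are open independently with probability $p_b$. Given $\omega$, the clusters have independent uniform colors. The law of $\omega$ is the random-cluster measure, which lies stochastically between bond percolation at $\ps_b$ and at $p_b$.

\subsection{Vertices of large degree freeze}
Both lower bounds use the following estimate, which needs no assumption on the graph or the temperature.

\begin{lemma}\label{lem:flip}
The function $\psi$ is strictly increasing on $[0,\infty)$ and $\psi(0)=0$. On any graph, let $\sigma\sim\mu_b$ and let $\sigma'$ result from a Glauber update at $v$. For any two colors $i\ne j$,
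\[
\P(\sigma_v=i,\ \sigma'_v=j)\le\frac1{2q}e^{-\psi(b)d_v}.
\]
\end{lemma}

\subsection{Shattering of a dominating edge dynamics}
Single-site updates can recolor a cluster at a cost exponential in its volume. We therefore study an edge dynamics that treats large clusters as if they were wired together. Fix $L\ge\hat h$.

\begin{definition}
The \emph{hubs} are the vertices of $H=\{v:d_v>h\}$. A cluster is \emph{light} if it contains no hub and has volume at most $L$, and \emph{heavy} otherwise. An edge $e$ is \emph{tied} in $\omega$ if, in $\omega\setminus\{e\}$, its endpoints lie in the same cluster or both lie in heavy clusters. Let $\cO$ be the set of $\omega$ for which some hub-free vertex set of volume larger than $L$ induces a connected subgraph of $(V,\omega)$.
\end{definition}

Both $\cO$ and the event that $e$ is tied are increasing in $\omega$.

For an integer $T$, define a process $(Y_t)_{0\le t\le T+1}$ with $Y_0=E$. Each edge is updated once in each \emph{sweep} $(k,k+1)$, $0\le k\le T$, at a uniform time and with a uniform mark $U\in[0,1]$. All times and marks are independent. After its update, a tied edge is open if and only if $U\le p$, and an untied edge is open if and only if $U\le\ps$. Let $R$ be the number of edges that are tied when they are updated in the last sweep. We call the graph \emph{$L$-good} if
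\[
\E R\le L\qquad\text{and}\qquad\P(Y_{T+1}\in\cO)\le\tfrac14,
\]
where the randomness is that of the times and marks.

\begin{proposition}\label{prop:good}
Let $\beta<\beta_u(q,\gamma)$. There are constants $T$ and $C$ such that, for every $L\ge C\hat h$, the graph $G$ is $L$-good with probability at least $1-Ch/L$.
\end{proposition}

The proof adapts the revealing scheme of~\cite{BG21,BG23}, in which the dynamics is dominated by independent wired dynamics on small trees. Our exploration stops at hubs, and it needs only $\kappa>1$.

\subsection{Pinning the hubs}
Let $\bar\mu_b$ be the law of $\sigma_H$ under $\mu_b$. For $\xi\in[q]^H$, let $\mu_b^\xi$ and $\nu_b^\xi$ denote $\mu_b$ and $\nu_b$ conditioned on $\sigma_H=\xi$.

\begin{proposition}\label{prop:pin}
Let $G$ be $L$-good, with $L\ge\hat h$. The following hold for all $b,b'\in[0,\beta]$ and $\xi\in[q]^H$.
\begin{enumerate}[(i)]
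\item The expected number of tied edges under $\nu_b^\xi$ is at most $L$.
\item Every function $f$ satisfies $\Var_{\mu_b^\xi}f\le e^{CL}\sum_{v\notin H}\mu_b^\xi[\Var_vf]$.
\item $\bar\mu_{b'}(\xi)\le e^{2L|b-b'|}\,\bar\mu_b(\xi)$.
\end{enumerate}
\end{proposition}

By (ii), the other vertices relax in time $e^{O(L)}$ whatever the colors of the hubs are. By (iii), any coloring of the hubs can be carried to the bottom of the ladder at cost $e^{O(L)}$, even if there are many more than $L$ hubs. The comparison of small cluster moves with single-site moves, used for (ii), is also a step in~\cite{BGPZ}. That paper controls unfavorable configurations by an entropy dichotomy, while we use domination by $Y$.

\subsection{Organization}
Section~\ref{sec:tree} proves a connectivity bound on random trees, and Section~\ref{sec:shatter} uses it to prove Proposition~\ref{prop:good}. Section~\ref{sec:pin} proves Proposition~\ref{prop:pin}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:glauber} proves Lemma~\ref{lem:flip} and Theorem~\ref{thm:glauber}.

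\section{Decay of connectivities on random trees}\label{sec:tree}

The next lemma is an averaged counterpart of the decay estimate in~\cite[Section 3]{BG23}, and it uses the same recursion.

\begin{lemma}\label{lem:tree}
Let $\beta<\beta_u(q,\gamma)$, and let $\tilde D$ be an offspring variable with $\E\tilde D\le\gamma'<\gamma$ and $\E\tilde D^\kappa\le A$. Consider a tree of depth at most $r$ whose root has one child, and whose vertices at depths $1,\dots,r-1$ have independent numbers of children distributed as $\tilde D$. Wire together the root and the vertices at depth $r$.

Under the random-cluster measure at $\beta$, the expected number of vertices at depth $r$ whose path to the root is open is at most $C(\gamma\ps)^r$, where $C=C(q,\beta,\gamma,\gamma',\kappa,A)$. Moreover, $\gamma\ps<1$.
\end{lemma}

\begin{proof}
Put $w=e^\beta-1$, so that $\ps=w/(w+q)$. Letting $y\downarrow1$ in~\eqref{eq:betau} gives $w<q/(\gamma-1)$, that is, $\gamma\ps<1$. Let
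\[
\varphi(x)=\log\frac{(1+w)e^x+q-1}{e^x+w+q-1}.
\]
With $y=e^{x/\gamma}$, the inequality $\varphi(x)\le x/\gamma$ reads $w(y^\gamma-y)\le(y-1)(y^\gamma+q-1)$. So $0\le\varphi(x)\le x/\gamma$ for all $x\ge0$, by~\eqref{eq:betau}.

The wired measure is the edge marginal of the Edwards--Sokal measure in which all wired vertices have color $1$. Summing over the colors of a vertex $z$ and its descendants gives its parent $z'$ a weight proportional to $\exp(y_z\one\{\sigma_{z'}=1\})$. Here $y_z=\beta$ at depth $r$, and otherwise $y_z=\varphi(\sum y_{z''})$, the sum being over the children of $z$. Hence the message $y^{(k)}$ of a vertex at depth $r-k$ satisfies
\begin{equation}\label{eq:message}
\E y^{(k)}\le\beta(\gamma'/\gamma)^k .
\end{equation}

Fix a path $v_0,\dots,v_r$ from the root, and let $x_i$ be the sum of the messages of the children of $v_i$ other than $v_{i+1}$. After the side branches are summed out, the event that the path is open has weight $w^r\prod_{i=1}^{r-1}e^{x_i}$. To bound the total weight from below, let $I=\{i:e^{x_i}>q\}$, require $\sigma_{v_i}=1$ for $i\in I$, and drop the other factors $e^{x_i}$. The path splits into $|I|+1$ segments with both ends of color $1$. A segment of length $j$ has weight $((w+q)^j+(q-1)w^j)/q\ge(w+q)^j/q$. So, given the tree, the path is open with probability at most
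\[
q\,\ps^{\,r}\prod_{i=1}^{r-1}\min\{q,e^{x_i}\}.
\]
Sum over paths and average over the tree. The side branches are independent, so we obtain
\[
q\,\ps^{\,r}\prod_{k=0}^{r-2}\E\Big[\tilde D\min\big\{q,\exp\big(y^{(k)}_1+\dots+y^{(k)}_{\tilde D-1}\big)\big\}\Big],
\]
where the $y^{(k)}_j$ are independent copies of $y^{(k)}$. We have $\min\{q,e^x\}\le1+qx^{\kappa-1}$ for $x\ge0$. By Jensen's inequality and~\eqref{eq:message}, the $k$-th factor is at most $\gamma+qA\big(\beta(\gamma'/\gamma)^k\big)^{\kappa-1}$. The second terms are summable in $k$, so the product is at most $C\gamma^{r}$.
\end{proof}

\section{The dominating dynamics shatters on random graphs}\label{sec:shatter}

Throughout this section $\beta<\beta_u(q,\gamma)$.

\subsection{An idealized exploration}
Fix integers $r,s,T$, to be chosen, and a time $t\in[T,T+1]$. A \emph{draw} is a half-edge chosen uniformly among all $2m$, independently of everything else. Each draw creates a tree vertex, which is a copy of the owner of that half-edge. If the owner is a hub, the tree vertex has no \emph{child half-edges}. Otherwise its child half-edges are the other half-edges of the owner. Their number is thus distributed as $\tilde D=D\one\{D<h\}$. The \emph{weight} of a tree vertex is one plus this number; for a non-hub it equals the degree. By the maximality of $h$ in~\eqref{eq:h}, a draw produces a hub with probability
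\begin{equation}\label{eq:eta}
\eta=\vol(H)/2m\le\sqrt{h/m}.
\end{equation}

To grow a \emph{block} from a child half-edge of a tree vertex $o$, match it to a new draw, match the child half-edges of the new vertex to new draws, and continue down to depth $r$ below $o$. The \emph{boundary} of the block consists of $o$ and the vertices at depth $r$. The child half-edges at depth $r$ are its \emph{exits}. Let $B$ be the total weight of the new vertices. The block is \emph{tame} if it contains no hub and $B\le s$.

Give the edges of the block update times and marks as in Section~\ref{sec:outline}. Let $Z$ be the wired random-cluster dynamics on the block, started with all edges open. It uses the threshold $p$ when both endpoints of the updated edge are joined to the boundary without that edge, and $\ps$ otherwise. An exit is \emph{live} if the block is not tame, or if the path from $o$ to the vertex of that exit is open in $Z_t$. Let $\chi\le B$ be the number of live exits.

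The \emph{exploration} from a draw grows a block from each of its child half-edges, and then from each live exit, until none remains. Its blocks are independent and identically distributed. Let $W$ be the total weight of all its vertices.

\begin{lemma}\label{lem:W}
The constants $r,s,T$ can be chosen so that, uniformly in $t\in[T,T+1]$,
\[
\E W\le C,\qquad\E W^2\le Ch,\qquad\P(W>C\hat h)\le 1/m .
\]
\end{lemma}

\begin{proof}
We first arrange that $\E\chi\le1/2$. A tame block has at most $s$ edges. A sweep in which all its marks exceed $p$ couples $Z$ with a stationary copy. So the law of $Z_t$ is within $(1-(1-p)^s)^T$ of the wired measure in total variation. The expected number of exits at a vertex of depth $r$ is at most $\gamma$, and a block contains a hub with probability at most $\eta\,\E B$. Lemma~\ref{lem:tree} now gives
\[
\E\chi\le C(\gamma\ps)^r+\E[B;B>s]+s\big(1-(1-p)^s\big)^T+s\eta\,\E B .
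\]
For fixed $r$, Minkowski's inequality bounds $\E B^\kappa$ uniformly in $n$, and $\eta\to0$. Choosing $r$, then $s$, then $T$, and then $n$ large makes each term at most $1/8$.

Next we bound an exponential moment. Let $\theta_*=(\kappa-1)\log(2h)/(2h)$, which is less than $1$. For $0\le\theta\le\theta_*$, the quantity $\theta^{\kappa-1}e^{\theta h}$ is bounded by a constant. Since $\tilde D\le h$ and $e^x\le1+x+x^\kappa e^x$ for $x\ge0$,
\begin{equation}\label{eq:mgf}
\E e^{\theta\tilde D}\le1+\theta\,\E\tilde D+\theta^\kappa e^{\theta h}\,\E\tilde D^\kappa\le1+C\theta .
\end{equation}
Applying~\eqref{eq:mgf} once for each of the $r$ levels gives $\E e^{\theta_0B}\le1+C_0\theta_0$, for some $\theta_0=c\theta_*\le\theta_*$ and a constant $C_0\ge1$. In particular $\E B\le C_0$. The variable $X=\chi+B/(4C_0)$ satisfies $X\le2B$ and $\E X\le3/4$. With $\theta_1=\theta_0/(16C_0)$, a comparison of power series gives
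\[
\E e^{\theta_1X}\le1+\tfrac34\theta_1+(2\theta_1/\theta_0)^2\,\E\big[e^{\theta_0B}-1\big]\le1+\theta_1\le e^{\theta_1}.
\]
List the blocks that descend from one child half-edge in the order they are grown. Then $\exp(\theta_1\sum_{i\le k}(X_i-1))$ is a nonnegative supermartingale. The list ends, almost surely, when $\sum_{i\le k}(\chi_i-1)=-1$. By optional stopping, the total weight $W_1$ of these blocks satisfies $\E e^{\theta_2W_1}\le e^{\theta_1}$, where $\theta_2=\theta_1/(4C_0)$. One more use of~\eqref{eq:mgf} gives
\[
\E e^{\theta_2W}\le e^{\theta_2}\,\E e^{(\theta_1+\theta_2)\tilde D}\le1+C\theta_2 .
\]
Thus $\E W\le C$, $\E W^2\le C/\theta_2$ and $\P(W>x)\le Ce^{-\theta_2x}$. As $\theta_2$ is a constant multiple of $\log(2h)/h$, the lemma follows.
\end{proof}

\subsection{Embedding the exploration in the random graph}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Make two draws, with owners $u$ and $u'$, and match them to form an edge $e$. Run independent explorations from the two draws, with total weights $W$ and $W'$. Call a half-edge \emph{exposed} once it has been drawn or has become a child half-edge. A \emph{collision} is a draw of an exposed half-edge. The number of draws and the number of exposed half-edges are both at most $W+W'$, so
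\begin{equation}\label{eq:collision}
\P(\text{collision})\le\E(W+W')^2/2m\le Ch/m .
\end{equation}

We build the configuration model from these draws. Until the first collision, we use the matchings, times and marks of the explorations. At the first collision we accept the draw if it is an available partner, and redraw uniformly among the available partners otherwise. After the first collision, or once the explorations end, we complete the pairing uniformly and use fresh times and marks. The result is the configuration model with its process $Y$. The edge $e$ that contains the first draw is uniformly distributed among its edges. The explorations do not use the times or marks of $e$.

Assume that there is no collision. Then the non-hub tree vertices are distinct vertices of the graph. We claim that $Y\subseteq Z$ on each tame block at all times. The non-boundary vertices of such a block have all their edges in the block. Suppose that an endpoint of a block edge is not joined to the boundary in $Y$ without that edge. Its cluster then consists of non-boundary vertices. It is light, because $s\le L$, and it misses the other endpoint, because the block is a tree. So the edge is untied. Hence $Z$ uses the threshold $p$ whenever $Y$ does, and the claim follows by induction over the updates.

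Now take a self-avoiding path from $u$ that is open in $Y_t$, avoids $e$, and contains no hub except possibly its last vertex. This path descends the exploration tree of $u$. Indeed, whenever it reaches a non-hub vertex at depth $r$ of a block, the claim shows that the exits of that vertex are live, so the next edge of the path has also been explored. The same holds for $u'$. This has two consequences.

First, suppose that the exploration from $u$ contains no hub and that $W\le L$. Then the cluster of $u$ in $Y_t\setminus\{e\}$ is light and misses $u'$, so $e$ is untied. The same holds with $u$ and $u'$ exchanged. An exploration contains a hub with probability at most $\eta\,\E W$. Condition on the last update time of $e$, and let $t$ be that time. The two explorations are independent, so~\eqref{eq:eta},~\eqref{eq:collision} and Lemma~\ref{lem:W} give
\[
\P(e\text{ is tied at its last update})\le\big(\eta\,\E W+\P(W>L)\big)^2+Ch/m\le Ch/m .
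\]
Hence $\E R\le Ch$, where the expectation now includes the graph.

Second, take $t=T+1$. Without a collision, every hub-free set that contains $u$ and induces a connected subgraph of $Y_{T+1}$ has volume at most $W+W'$. So $u$ lies in such a set of volume larger than $L$ with probability at most $2\P(W>L/2)+Ch/m\le Ch/m$. Given $Y_{T+1}\in\cO$, this happens with probability at least $L/2m$, since the first draw is a uniform half-edge. Hence $\P(Y_{T+1}\in\cO)\le Ch/L$.

Markov's inequality over the graph, applied to both bounds, completes the proof.
\end{proof}

\section{Relaxation when the hubs are pinned}\label{sec:pin}

In this section we prove Proposition~\ref{prop:pin}. Fix $b\in[0,\beta]$ and $\xi\in[q]^H$, and write $\nu=\nu^\xi_b$.

\subsection{Updates that recolor only light clusters}
We define two kinds of updates on the support of $\nu$.
\begin{enumerate}
\item The update $P_e$ of an edge $e$ uses a mark $U$. If $e$ is tied, it becomes open if and only if it is monochromatic and $U\le p_b$. If $e$ is untied, its endpoints lie in different clusters of $\omega\setminus\{e\}$, and at least one of these is light. Select a light one, $K$, by a rule that depends only on $\omega\setminus\{e\}$. If $U\le\ps_b$, open $e$ and give $K$ the color of the other endpoint. Otherwise close $e$ and give $K$ a uniform color.
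\item The update $P_v$ of a vertex $v$ gives the cluster of $v$ a uniform color if that cluster is light, and does nothing otherwise.
\end{enumerate}
Each update resamples some variables from their conditional law under $\nu$, and the choice of these variables is determined by the ones that are kept. So each is an orthogonal projection in $L^2(\nu)$.

Let $Q$ be the kernel that performs the edge updates with the times and marks of $Y$, and then updates every vertex once. From any initial state, the edge configuration stays inside $Y$. This is because an edge tied in a subset of $Y_t$ is tied in $Y_t$, and because $p_b\le p$ and $\ps_b\le\ps\le p$.

\begin{proof}[Proof of Proposition~\ref{prop:pin}(i) and (iii)]
Start from $\nu$. Just before the last update of $e$ the state has law $\nu$. So $\nu(e\text{ is tied})$ is at most the probability that $e$ is tied in $Y$ at that time. Summing over $e$ gives (i).

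Conditionally on being untied, an edge is monochromatic under $\nu$ with probability $\ps_b+(1-\ps_b)/q=a_b$. By (i), $|\mu_b^\xi[\M]-ma_b|\le L$. Averaging over $\xi$ gives the same bound for $\mu_b[\M]$. Therefore
\[
\Big|\frac{d}{db}\log\bar\mu_b(\xi)\Big|=\big|\mu_b^\xi[\M]-\mu_b[\M]\big|\le2L,
\]
and (iii) follows by integration.
\end{proof}

\subsection{The Poincar\'e inequality}
The updates are not monotone in the colors. We nevertheless couple all initial states, by paying for every tied edge in the last sweep to close.

\begin{lemma}\label{lem:couple}
One step of $Q$ can be coupled from all initial states so that all copies agree with probability at least $\eps_0=\frac12e^{-4\beta L}$.
\end{lemma}

\begin{proof}
Let $\tilde Y$ agree with $Y$ up to time $T$. In the last sweep, let it close each edge that is tied in $\tilde Y$ at its update, without reading the mark, and use the threshold $\ps$ for the other edges. Then $\tilde Y\subseteq Y$, so the number $\tilde R$ of unread marks is at most $R$. Since $G$ is $L$-good,
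\[
\P\big(\tilde R\le4L,\ \tilde Y_{T+1}\notin\cO\big)\ge\tfrac12 .
\]
Whether a mark is read is determined by the times and by the marks read earlier. So, given the times and all read marks, the unread marks are independent and uniform. They all exceed $p$ with conditional probability $e^{-\beta\tilde R}$, and in that case $Y=\tilde Y$ throughout. Hence, with probability at least $\eps_0$, we have $Y_{T+1}\notin\cO$, and every edge that is tied in $Y$ at its last update has $U>p$.

On this event, consider the last update of an edge. If the edge is tied in $Y$, every copy closes it. Otherwise it is untied in every copy, and every copy opens it exactly when $U\le\ps_b$. So at time $T+1$ all copies have the same edge configuration, and it is not in $\cO$. Each of its clusters either contains a hub, which fixes its color, or is light. The vertex updates, run with common random colors, then make all copies agree.
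\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pin}(ii)]
By Lemma~\ref{lem:couple}, the operator $Q^k-\nu$ has norm at most $2(1-\eps_0)^k$ on $L^\infty(\nu)$. Its norm on $L^1(\nu)$ is at most $2$. By interpolation, its norm on $L^2(\nu)$ is at most $2(1-\eps_0)^{k/2}$, which is at most $1/2$ for $k=\lceil3/\eps_0\rceil$. Thus, in $L^2(\nu)$,
\[
\|f-\nu f\|\le2\|f-Q^kf\|\le2k\|f-Qf\|.
\]
The kernel $Q$ is an average of products of $(T+1)m+n$ of the projections above. Telescoping each product gives
\begin{equation}\label{eq:maxP}
\Var_\nu f\le e^{CL}\max_P\|f-Pf\|^2,
\end{equation}
where $P$ ranges over the edge and vertex updates.

Now let $f$ depend only on $\sigma$. An update changes $\sigma$, if at all, by giving a new color $j$ to a monochromatic set $K$ that is connected in $G$, hub-free, and of volume at most $L$. Writing $\sigma^{K,j}$ for the result, we get
\begin{equation}\label{eq:flips}
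\|f-Pf\|^2\le\sum_{K,j}\ \sum_{\sigma\text{ constant on }K}\mu_b^\xi(\sigma)\big(f(\sigma)-f(\sigma^{K,j})\big)^2 .
\end{equation}
There are at most $n2^{L+1}$ such sets $K$. Indeed, $K$ is determined by one of its vertices and by $\vol(K)$ bits that record, in breadth-first order, which of its half-edges lead into $K$.

Fix $K$ and $j$, and recolor the at most $L$ vertices of $K$ one at a time, in a fixed order. Each intermediate configuration has probability at least $e^{-\beta L}\mu_b^\xi(\sigma)$, and it determines $\sigma$ up to $q$ choices. A Glauber update at the next vertex makes the required change with probability at least $e^{-\beta L}/q$. By the Cauchy--Schwarz inequality, the inner sum in~\eqref{eq:flips} is at most $e^{CL}\sum_{v\in K}\mu_b^\xi[\Var_vf]$. Together with~\eqref{eq:maxP}, this proves (ii).
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\subsection{Upper bound}
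We condition on the slow variables, in the spirit of the decomposition method of Madras and Randall~\cite{MR}. The path that carries a replica to the bottom of the ladder and back is the one used in~\cite{MZ,WSHa}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Proposition~\ref{prop:good} we may assume that $G$ is $L$-good. Write $x\lesssim y$ if $x\le\ell^Ce^{CL}y$. Averaging Proposition~\ref{prop:pin}(ii) over $\xi$ gives
\begin{equation}\label{eq:bulk}
\big\|f-\mu_b[f\mid\sigma_H]\big\|_b^2\le e^{CL}\,\cE_b(f),\qquad 0\le b\le\beta .
\end{equation}
Since the steps of the ladder are at most $1/n$,
\begin{equation}\label{eq:ratio}
e^{-m/n}\le\mu_{\beta_{i+1}}(\sigma)/\mu_{\beta_i}(\sigma)\le e^{m/n}.
\end{equation}
In particular, all Metropolis acceptance probabilities are bounded below by a constant.

\smallskip\noindent\emph{Simulated tempering.}
Let $f_i=f(i,\cdot)$ and $\bar f_i=\mu_{\beta_i}[f_i\mid\sigma_H]$, and let $\cE$ be the Dirichlet form of $f$ for this chain. Then $\cE_{\beta_i}(f_i)\lesssim\cE$ and $\|f_{i+1}-f_i\|^2_{\beta_i}\lesssim\cE$. By~\eqref{eq:bulk},~\eqref{eq:ratio} and the triangle inequality,
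\[
\|f_i-\bar f_i\|_{\beta_i}^2\lesssim\cE,\qquad\|\bar f_{i+1}-\bar f_i\|^2_{\beta_i}\lesssim\cE .
\]
Since $\mu_0$ is a product measure, we also have $\|\bar f_0-\mu_0f_0\|_0^2\le n\cE_0(f_0)\lesssim\cE$. The functions $\bar f_{i+1}-\bar f_i$ and $\bar f_0-\mu_0f_0$ depend only on $\sigma_H$. By Proposition~\ref{prop:pin}(iii), their bounds hold in $\|\cdot\|_b$ for every $b\le\beta$. Telescoping gives $\|f_i-\mu_0f_0\|^2_{\beta_i}\lesssim\cE$ for all $i$, and hence $\Var f\lesssim\cE$.

\smallskip\noindent\emph{Parallel tempering.}
Let $\Pi=\bigotimes_i\mu_{\beta_i}$ and $\bar\Pi=\bigotimes_i\bar\mu_{\beta_i}$, and take norms in $L^2(\Pi)$. Let $F$ have Dirichlet form $\cE$, and let $\bar F$ be its conditional expectation given the hub colors $\xi^0,\dots,\xi^\ell$ of all coordinates. Given these colors the coordinates are independent. So the Efron--Stein inequality and Proposition~\ref{prop:pin}(ii) give $\|F-\bar F\|^2\lesssim\cE$. Let $s_i$ exchange coordinates $i$ and $i+1$, and let $\Var^{(i)}$ denote the variance in coordinate $i$. By~\eqref{eq:ratio}, the product form of $\mu_0$ and the triangle inequality,
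\begin{equation}\label{eq:projected}
\|\bar F-\bar F\circ s_i\|^2\lesssim\cE,\qquad\bar\Pi\big[\Var^{(0)}\bar F\big]\lesssim\cE .
\end{equation}
By Efron--Stein again, it remains to prove that $\bar\Pi[\Var^{(i)}\bar F]\lesssim\cE$ for every $i$.

Take $(\xi^0,\dots,\xi^\ell)\sim\bar\Pi$ and an independent $\zeta\sim\bar\mu_{\beta_i}$. Move $\xi^i$ down to position $0$ by $i$ exchanges, replace it by $\zeta$, and move $\zeta$ up to position $i$. Each vector along this path has independent coordinates. Compare the inverse temperature at which each coordinate was sampled with that of its current position: the absolute differences add up to at most $2\beta$. By Proposition~\ref{prop:pin}(iii), the law of the vector has density at most $e^{4\beta L}$ with respect to $\bar\Pi$. Just before the replacement, the vector and $\zeta$ have joint density at most $e^{6\beta L}$ with respect to $\bar\Pi\otimes\bar\mu_0$. By~\eqref{eq:projected}, each of the $2i+1$ increments of $\bar F$ along the path has mean square $\lesssim\cE$. This gives the required bound, so $\Var_\Pi F\lesssim\cE$.

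For both chains we have shown that $\trel\le\ell^Ce^{CL}$, and~\eqref{eq:relmix} completes the proof.
\end{proof}

\subsection{Lower bound}
Here $\beta>0$ is arbitrary and $h\to\infty$. Let $\delta=(a_\beta-1/q)/2>0$. By~\eqref{eq:h} and $\Delta=o(\sqrt n)$, we can fix a set $S\subseteq V_h$, depending only on the degrees, with
\[
2mh\le\vol(S)^2\le8mh .
\]

\begin{lemma}\label{lem:S}
There is a constant $b_1>0$ such that the following hold with probability $1-o(1)$.
\begin{enumerate}[(i)]
\item The induced graph $G[S]$ is a forest with at least $h/10$ edges.
\item For all $b\le b_1$ and $\zeta\in[q]^S$, we have $\mu_b(\sigma_S=\zeta)\le q^{-|S|}e^{\delta^2h/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the configuration model, any $j$ disjoint pairs of half-edges are all present with probability
\begin{equation}\label{eq:pairs}
\prod_{i=1}^j\frac1{2m-2i+1}\le\prod_{i=1}^j\frac1{m-i+1}\le(m!)^{-j/m}\le(3/m)^j .
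\end{equation}
We have $\sum_{v\in S}d_v^2\le h^{1-\kappa}\sum_vd_v^{1+\kappa}=o(m)$. So the expected number of cycles inside $S$ is at most $\sum_{j\ge1}(3\sum_{v\in S}d_v^2/m)^j=o(1)$. Next, pair the half-edges of $S$ one at a time. Each of the first $\lfloor\vol(S)/4\rfloor$ steps finds a partner in $S$ with conditional probability at least $\vol(S)/4m$. The number of edges inside $S$ thus dominates a binomial variable of mean at least $(1-o(1))h/8$. This proves (i).

For (ii), let $J(\omega)$ be the largest number of edge-disjoint open paths that each join two distinct vertices of $S$. A cluster with $k\ge1$ vertices of $S$ contains $\lfloor k/2\rfloor\ge(k-1)/2$ such paths. To see this, take a spanning tree and pair $2\lfloor k/2\rfloor$ of these vertices with minimal total length; two paths sharing an edge could be re-paired to shorten it. Hence at least $|S|-2J(\omega)$ clusters meet $S$. As $J$ is increasing, for $b\le b_1$ we get
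\[
\mu_b(\sigma_S=\zeta)\le q^{-|S|}\,\nu_b[q^{2J}]\le q^{-|S|}\,\Phi(G),
\]
where $\Phi(G)$ is the mean of $q^{2J}$ under bond percolation on $G$ with parameter $p_1=p_{b_1}$.

A path with $j$ edges and both ends in $S$ is specified by its first and last half-edges and by an ordered pair of half-edges at each interior vertex. There are at most $\vol(S)^2(2m\gamma)^{j-1}$ choices. If $p_1\le1/(12\gamma)$, then
\[
\Lambda:=\sum_{j\ge1}\vol(S)^2(2m\gamma)^{j-1}(3p_1/m)^j\le48p_1h .
\]
By~\eqref{eq:pairs}, the probability over the graph and the percolation that $J\ge k$ is at most $\Lambda^k/k!$. Therefore $\E\Phi\le e^{q^2\Lambda}$. Choose $b_1$ so small that $q^2\Lambda\le\delta^2h/20$, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on the event of Lemma~\ref{lem:S}. Let $X(\sigma)$ be the fraction of edges of $G[S]$ that are monochromatic, fix $v_0\in S$, and set
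\[
A=\{X\ge1/q+\delta,\ \sigma_{v_0}=1\}.
\]
Under $\nu_\beta$ each edge is open with probability at least $\ps$, so it is monochromatic with probability at least $a_\beta=1/q+2\delta$. Hence $\mu_\beta(X\ge1/q+\delta)\ge\delta$. By color symmetry,
\begin{equation}\label{eq:massA}
\delta/q\le\mu_\beta(A)\le1/q .
\end{equation}

Under the uniform coloring, the edges of a forest are monochromatic independently with probability $1/q$. Hoeffding's inequality gives $\mu_0(A)\le e^{-\delta^2h/5}$. By Lemma~\ref{lem:S}(ii), $\cE_b(\one_A)\le\mu_b(A)\le e^{-\delta^2h/10}$ for $b\le b_1$. For $b\ge b_1$, leaving $A$ requires a color change at a vertex of degree at least $h$. So Lemma~\ref{lem:flip} gives $\cE_b(\one_A)\le qe^{-\psi(b_1)h}$. Altogether,
\begin{equation}\label{eq:allb}
\sup_{b\ge0}\cE_b(\one_A)\le e^{-ch}.
\end{equation}

For parallel tempering, use the test function $\sum_i\one_A(\sigma^i)$, which is unchanged by exchanges. Its Dirichlet form is at most $e^{-ch}$ by~\eqref{eq:allb}, and its variance is bounded below by~\eqref{eq:massA}. So $\trel\ge ce^{ch}$.

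For simulated tempering, the test function $\one_A(\sigma)$ gives $\trel\ge ce^{ch}/\ell$. The test function $i$ has variance $\ell(\ell+2)/12$ and Dirichlet form at most $1/4$, so also $\trel\ge\ell$. Multiplying these bounds gives $\trel^2\ge ce^{ch}$. Since $h\to\infty$, the theorem follows from~\eqref{eq:relmix}.
\end{proof}

\section{The cost of a high-degree vertex for the Glauber dynamics}\label{sec:glauber}

For a fixed vertex $v$, let $N_j$ be the number of its neighbors that have color $j$.

\subsection{Lower bound on every graph}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
We have $e^{\psi(b)}=1+g(e^{b/2}-1)$, where $g(x)=x^2/(2x+q)$. So $\psi(0)=0$ and $\psi$ is strictly increasing. We claim that $\psi$ is superadditive. For $x,y>0$ put $z=x+y+xy$ and $\theta=g(z)/z\le1$. Since $g(x)/x$ is increasing,
\[
(1+g(x))(1+g(y))\le(1+\theta x)(1+\theta y)\le1+\theta z=1+g(z),
\]
which is the claim. In particular, $\psi(kb)\ge k\psi(b)$ for integers $k\ge0$.

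By symmetry take $i=1$ and $j=2$. Let $\mu'$ be the Potts measure on $G-v$, and let $\zeta$ range over the colorings of $G-v$. The inequality $xy/(x+y)\le\frac12\sqrt{xy}$ gives
\begin{equation}\label{eq:hellinger}
\P(\sigma_v=1,\sigma_v'=2)\le\frac12\sum_\zeta\sqrt{\mu_b(1,\zeta)\mu_b(2,\zeta)}=\frac1{2q}\cdot\frac{\mu'[e^{b(N_1+N_2)/2}]}{\mu'[e^{bN_1}]} .
\end{equation}
Condition on the edge configuration in the Edwards--Sokal measure of $G-v$. Let $k_K$ be the number of neighbors of $v$ in the cluster $K$. The conditional expectations of $e^{b(N_1+N_2)/2}$ and $e^{bN_1}$ are
\[
\prod_K\frac{2e^{bk_K/2}+q-2}{q}\qquad\text{and}\qquad\prod_K\frac{e^{bk_K}+q-1}{q}.
\]
Their ratio is $\exp(-\sum_K\psi(bk_K))\le e^{-\psi(b)d_v}$. The same bound therefore holds for the ratio in~\eqref{eq:hellinger}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}(a)]
Let $d_v=\Delta$. The function $\one\{\sigma_v=1\}$ has variance $(q-1)/q^2$. By Lemma~\ref{lem:flip}, its Dirichlet form is at most $\frac{q-1}{2qn}e^{-\psi(\beta)\Delta}$.
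\end{proof}

\subsection{Matching upper bound}
Let $G$ be $L$-good with $L\ge\hat h$, and drop $\beta$ from the notation. Write $\xi\sim\xi'$ if two colorings of $H$ differ at exactly one hub. From now on $\zeta$ ranges over the colorings of $V\setminus H$.

\begin{lemma}\label{lem:overlap}
If $\xi\sim\xi'$, then $\sum_\zeta\min\{\mu(\xi,\zeta),\mu(\xi',\zeta)\}\ge\bar\mu(\xi)\,e^{-\psi\Delta-CL}$.
\end{lemma}

\begin{proof}
Say $\xi_v=1$ and $\xi'_v=2$. The sum equals $\bar\mu(\xi)\,\mu^\xi[\min\{1,e^{\beta(N_2-N_1)}\}]$. Sample $(\sigma,\omega)$ from $\nu^\xi$, and let $\omega^-$ be $\omega$ without the edges at $v$. Given $\omega^-$, its hub-free clusters have independent colors. A cluster with $k$ neighbors of $v$ gives weight $e^{\beta k}$ to color $1$ and weight $1$ to each other color. Call a neighbor of $v$ \emph{loose} if its cluster in $\omega^-$ contains no hub and no other neighbor of $v$. Let $\Gamma$ be the number of neighbors that are not loose.

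Let $u$ be a neighbor that is not loose. If its cluster contains a hub, then $vu$ is tied. Otherwise the cluster contains another neighbor $u'$. The edge $vu'$ is open with conditional probability at least $pa_\beta=\ps$, and then $vu$ is tied. By Proposition~\ref{prop:pin}(i), $\E\Gamma\le L/\ps$.

Given $\omega^-$, let $k=d_v-\Gamma$, and let $N_j'$ count the loose neighbors of color $j$. Then
\[
\E\big[\min\{1,e^{\beta(N_2'-N_1')}\}\mid\omega^-\big]=\sum_{[q]^k}\frac{e^{\beta\min\{N_1',N_2'\}}}{(e^\beta+q-1)^k}=e^{-k\psi}\,\tilde\E\,e^{-\beta|N_1'-N_2'|/2}.
\]
Under $\tilde\E$ the $k$ colors are independent, with weight $e^{\beta/2}$ on colors $1$ and $2$ and weight $1$ on the others. So $N_1'-N_2'$ is the position at time $k$ of a symmetric random walk with steps in $\{0,\pm1\}$. By Cauchy--Schwarz, such a walk is at $0$ at time $2i$ with probability at least $1/(2i+1)$. Thus $|N_1'-N_2'|\le1$ with probability at least $1/n$.

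The remaining neighbors change $N_2-N_1$ by at most $\Gamma$. By Jensen's inequality,
\[
\mu^\xi\big[\min\{1,e^{\beta(N_2-N_1)}\}\big]\ge\frac1ne^{-\psi d_v-\beta/2}\,\E e^{-\beta\Gamma}\ge e^{-\psi\Delta-CL}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}(b)]
By Proposition~\ref{prop:good} we may assume that $G$ is $L$-good. Let $\bar f=\mu[f\mid\sigma_H]$, so that $\Var_\mu f=\|f-\bar f\|^2+\Var_{\bar\mu}\bar f$. The first term is bounded by~\eqref{eq:bulk}. By Proposition~\ref{prop:pin}(iii), $\bar\mu$ is within a factor $e^{2\beta L}$ of the uniform measure $\bar\mu_0$. The Efron--Stein inequality for $\bar\mu_0$ and Lemma~\ref{lem:overlap} give
\begin{align*}
\Var_{\bar\mu}\bar f&\le e^{4\beta L}\sum_{\xi\sim\xi'}\bar\mu(\xi)\big(\bar f(\xi)-\bar f(\xi')\big)^2\\
&\le e^{\psi\Delta+CL}\sum_{\xi\sim\xi'}\sum_\zeta\min\{\mu(\xi,\zeta),\mu(\xi',\zeta)\}\big(\bar f(\xi)-\bar f(\xi')\big)^2,
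\end{align*}
where the sums are over ordered pairs.

Suppose that $\xi$ and $\xi'$ differ at $v$, and let $f_v$ be the conditional mean of $f$ given the colors off $v$. It takes the same value at $(\xi,\zeta)$ and $(\xi',\zeta)$. So each summand is at most
\[
2\mu(\xi,\zeta)\big(\bar f-f_v\big)^2(\xi,\zeta)+2\mu(\xi',\zeta)\big(\bar f-f_v\big)^2(\xi',\zeta).
\]
The double sum is therefore at most
\[
4q\sum_{v\in H}\|\bar f-f_v\|^2\le8qn\big(\|f-\bar f\|^2+\cE_\beta(f)\big)\le e^{CL}\cE_\beta(f),
\]
by~\eqref{eq:bulk}. Hence $\trel\le e^{\psi\Delta+CL}$, and~\eqref{eq:relmix} gives the bound on $\tmix$.
\end{proof}

\end{document}
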